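# Downstream inference on a network core without strong consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Core identification is a preprocessing step, and the analysis that follows it is usually justified by exact recovery of the core. We ask whether exact recovery is needed. Call an extraction rule *seamless* if the network and the extracted core have asymptotically the same joint law, in total variation, as the network and the true core. Every downstream test and confidence set then keeps its guarantee. We find the sharp threshold for a configuration-type periphery and a degree-corrected block-model core with unknown degree distributions. When expected degrees lie between $c\log n$ and $\tau c\log n$, the minimax total variation distance tends to $0$ for $c>c^*(\tau)$ and to $1$ for $c<c^*(\tau)$. The constant is given by an extremal problem for subharmonic functions. It does not depend on how well the core is separated from the periphery, and it never exceeds $4/(4+\pi^2)<0.29$. Seamless extraction is therefore possible when every rule misclassifies polynomially many nodes. For an Erdős–Rényi-type periphery, we show that degrees of order $\log n$ are necessary even at rank two.

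## 1 Introduction

A statistical network model usually describes one kind of structure, such as communities or latent positions. In a large network that structure may involve only some of the nodes, and analysts often discard the others before fitting. Miao and Li (2021) gave this practice a model. Their periphery connects as in the Erdős–Rényi (ER) model or the configuration model, and their core consists of all other nodes. They proposed spectral algorithms that recover the core exactly with high probability, a property called strong consistency.

They had a specific reason to seek exact recovery. If the extracted core equals the true one, every theorem about a later analysis of the core still applies. They argue that a small fraction of errors forfeits this protection. This raises a question that appears not to have been studied. *Is strong consistency necessary for all downstream inference to carry over, and if not, how sparse can the network be?*

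The closest results concern recovery itself or pass through it. For the configuration-type model, Miao and Li require degrees much larger than $\log n$. Abbe and Sandon (2015) found the exact-recovery threshold for block models. For degree-corrected block models, Gao et al. (2018) obtained minimax misclassification rates, and Arts (2026) proved strong consistency at logarithmic degree, in the Poisson version, when a separation constant exceeds one. Yanchenko et al. (2025) give recovery guarantees and tests for density-based cores. Nearest to our question, Bickel et al. (2013) showed that likelihood inference in a parametric block model behaves as if the labels were observed. They also assume degrees much larger than $\log n$, where the labels can be recovered exactly.

This paper shows that strong consistency is unnecessary and determines the threshold that replaces it. We work in the degree-corrected block model that Miao and Li use to illustrate their configuration-type theory, and leave the degree distribution of each block unspecified. Above the threshold, a single randomized extraction is valid for all downstream procedures at once. The threshold lies below $0.29\log n$, where the network still has more than $n^{0.7}$ isolated nodes. It is the same for a faint core as for a pronounced one. The logarithmic order is necessary under both types of periphery, so in that respect the intuition of Miao and Li is correct.

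Several tools come from elsewhere. Our criterion is a form of the deficiency of Le Cam (1964), and drawing missing labels from a posterior is the imputation idea of Rubin (1987). We exchange disagreement clusters as in van den Berg (1993). Moment matching and complex analysis are established methods for unseen-species problems (Wu and Yang, 2019; Polyanskiy and Wu, 2019). The combination of subharmonic envelopes with Hörmander's estimate is familiar from the study of Bergman kernels (Berman, 2009).

Section 2 gives the models, the criterion and the extraction rule. Section 3 states the results, and Section 4 discusses their limits. The appendix contains all proofs.

## 2 Methodology

**Notations.** The adjacency matrix is $A$, and $D_i$ is the degree of node $i\in[n]$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\|\cdot\|$ is the Euclidean norm. Total variation distance is $\mathrm{TV}$, and $\mathrm{Poi}(D;\lambda)=e^{-\lambda}\lambda^D/D!$. We write $C$ for a constant and $\Lambda$ for a constant power of $\log n$. Both may change between lines, and both are uniform over the model class.

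### 2.1 Core-periphery models with sampled nodes

Nodes have independent, identically distributed latent variables. Given these, the entries $A_{ij}$, $i<j$, are independent $\mathrm{Bernoulli}(P_{ij})$. A model is denoted by $\mu$, its core by $\mathcal C$, and the degree scale by $d=d_n$.

**Definition 1 (The ER-type class).** In $\mathcal M_{\rm ER}$, the latent variable $u_i$ has a sub-density $f$ on $[1,2]$ with $1/4\le f\le 3/4$, and equals $0$ with the remaining probability. We set
$$P_{ij}=\frac dn(1+u_iu_j),\qquad \mathcal C=\{i:u_i\ne0\}.$$

Every pair involving a periphery node is connected with probability $d/n$. We use this class for an impossibility result, which then holds for every larger class.

**Definition 2 (The configuration-type class).** Fix $\tau>1$ and $\eta>0$. Node $i$ has a label $z_i\in\{0,\dots,K\}$ and a weight $\theta_i\in[1,\tau]$, with $\mathbb P(z_i=k,\theta_i\in d\theta)=f_k(\theta)\,d\theta$. Put $m_k=\int\theta f_k(\theta)\,d\theta$ and
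$$P_{ij}=\frac dn\theta_i\theta_jB_{z_iz_j},\qquad\mathcal C=\{i:z_i\neq0\}.$$
Here $B$ is symmetric, its row $0$ is constant, and $\sum_lB_{kl}m_l=1$ for every $k$. The class $\mathcal M_{\tau,\eta}$ contains all such $\mu=(K,f,B)$ in which the $f_k$ and $B_{kl}$ take values in $[\eta,1/\eta]$ and any two rows of $B$ differ by at least $\eta$ in some entry.

Node $i$ has expected degree $(1-1/n)d\theta_i$. For a periphery node $i$,
$$P_{ij}=\frac{(d\theta_i)(d\theta_j)}{n\,\mathbb E(d\theta_1)}.$$
This is the configuration-type condition of Miao and Li, written with population degrees. The number $K$ is unknown, although the constraints bound it. We take $\eta$ small enough that the class contains a model with $2\eta\le f_k\le1/(2\eta)$ for all $k$.

### 2.2 Seamless extraction by posterior sampling

An extraction rule is a possibly randomized map from $A$ to a set $\hat{\mathcal C}\subset[n]$. It may depend on the class, but not on $\mu$.

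**Definition 3 (Seamless extraction).** The distortion of a rule and the minimax distortion of a class are
$$\Delta(\hat{\mathcal C},\mu)=\mathrm{TV}\big(\mathrm{Law}_\mu(A,\hat{\mathcal C}),\,\mathrm{Law}_\mu(A,\mathcal C)\big),\qquad \Delta_n(\mathcal M)=\inf_{\hat{\mathcal C}}\sup_{\mu\in\mathcal M}\Delta(\hat{\mathcal C},\mu).$$
A sequence of rules is *seamless* if its distortion tends to zero uniformly over the class.

Suppose a test, confidence set or model selection method is designed for the true core. Running it on $\hat{\mathcal C}$ changes the probability of any conclusion about $\mu$ by at most $\Delta(\hat{\mathcal C},\mu)$. The bound covers both the classification errors and the reuse of the data.

For a deterministic rule, the definition gives
$$\Delta(\hat{\mathcal C},\mu)=\mathbb P_\mu(\hat{\mathcal C}\neq\mathcal C).\tag{1}$$
The same identity holds for every rule if the core is a fixed set. In those two settings, seamlessness is equivalent to strong consistency. Any gain must therefore use both the sampling of nodes and a randomized rule.

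> **Algorithm 1. Core extraction by posterior sampling**
>
> **Input:** The adjacency matrix $A$ and a prior $\Pi$ on the model class.
> 1. Draw a model and latent variables from their joint posterior given $A$.
> 2. Return the core of that draw.

If $\mu$ were known, this rule would have zero distortion. The difficulty is that $\mu$ is infinite-dimensional and must be learned from the same network.

## 3 Theoretical properties

We first show that logarithmic degrees are necessary under the ER-type model. We then find the sharp threshold under the configuration-type model.

### 3.1 Theory under the ER-type model

Let $\rho(\mu)=\mathbb E_\mu(1+u_1u_2\mid 1,2\in\mathcal C)$ be the edge density of the core, in units of $d/n$. Given the true core and $d\ge1$, the empirical density estimates it with error $O_P(n^{-1/2})$.

**Theorem 1.** *For each $\alpha\in(0,1/2)$ there is $c_\alpha>0$ such that, if $1\le d\le c_\alpha\log n$, then*
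$$\Delta_n(\mathcal M_{\rm ER})\to1\qquad\text{and}\qquad\inf_{\hat\rho}\sup_{\mu\in\mathcal M_{\rm ER}}\mathbb P_\mu\big(|\hat\rho(A)-\rho(\mu)|>n^{-\alpha}\big)\to1 .$$

No preprocessing can then restore the usual accuracy of this simplest downstream statistic. If $d=o(\log n)$, no polynomial rate is attainable. Yet these models have rank two and satisfy the eigenvalue and incoherence assumptions of Miao and Li with high probability. Their spectral scores separate core from periphery once $d$ is a large multiple of $\log n$.

### 3.2 Theory under the configuration-type model

For $x\in\mathbb R$ and $\zeta\in\mathbb C$, define
$$\psi(x)=\max\{x-1,\ \tau(x-1)\},\qquad\Omega(\zeta)=\tfrac12\psi(|\zeta|^2).$$
Call a subharmonic function $W$ on $\mathbb C$ *admissible* if $W\le\Omega$ and $W(0)=\Omega(0)=-1/2$. Set
$$\beta^*(\tau)=\inf_{W\text{ admissible}}\ \sup_{\zeta\in\mathbb C}\{W(\zeta)-\psi(\operatorname{Re}\zeta)\},\qquad c^*(\tau)=\frac1{2\beta^*(\tau)}.\tag{2}$$

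**Theorem 2.** *Let $d=c\log n$ for a constant $c>0$.*

*(a) If $c>c^*(\tau)$, then $\Delta_n(\mathcal M_{\tau,\eta})\to0$. Moreover, the $\Pi$-average distortion of Algorithm 1 tends to zero, uniformly over priors $\Pi$.*

*(b) If $c<c^*(\tau)$, then $\Delta_n(\mathcal M_{\tau,\eta})\to1$.*

The threshold does not involve $\eta$. It is therefore unaffected by the number of blocks, their sizes and their separation. The lower bound needs only vanishing perturbations of two degree densities, with $K$ and $B$ known.

**Proposition 1.** *The function $c^*$ is nondecreasing, and*
$$0<c^*(\tau)\le\frac4{4+\pi^2}\quad\text{for all }\tau>1.$$
*As $\tau\downarrow1$, it is of order $1/\log\{1/(\tau-1)\}$.*

**Corollary 1.** *Let $4/(4+\pi^2)<c<1$. For every $\tau$ and $\eta$, a seamless rule exists. However, under every model in the class, every rule misclassifies at least $n^{1-c-o(1)}$ nodes with probability tending to one, and every deterministic rule has distortion tending to one.*

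To interpret (2), consider a perturbation $\sigma$ of a degree density. Write
$$p_\sigma(D)=\int_1^\tau\mathrm{Poi}(D;d\theta)\,\sigma(\theta)\,\mathrm d\theta,\qquad q(D)=\int_1^\tau\mathrm{Poi}(D;d\theta)\,\mathrm d\theta,\qquad I_\sigma(D)=\frac{n\,p_\sigma(D)^2}{q(D)}.$$
Up to constants, $I_\sigma(D)$ is the squared signal-to-noise ratio of the perturbation in the number of nodes of degree $D$ in that block. A node's label is ambiguous with probability exponentially small in its degree. Only the low-degree counts are therefore seriously obscured, and they must be extrapolated from the others.

Put $\beta=1/(2c)$, so that $e^{-\beta d}=n^{-1/2}$, and let
$$G_\sigma(\zeta)=\sum_Dp_\sigma(D)\zeta^D=\int_1^\tau e^{d\theta(\zeta-1)}\sigma(\theta)\,\mathrm d\theta.$$
Suppose $\|\sigma\|_\infty\le1$ and $\sum_DI_\sigma(D)\le1$. The integral formula and the Cauchy–Schwarz inequality, respectively, give the two bounds in
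$$\frac1d\log|G_\sigma(\zeta)|+\beta\le\min\{\psi(\operatorname{Re}\zeta)+\beta,\ \Omega(\zeta)\}+\frac Cd.\tag{3}$$
The left side is subharmonic. It approaches $\Omega$ at the origin when the perturbation reaches the noise level among isolated nodes. Formula (2) gives the smallest $\beta$ for which this can happen.

## 4 Discussion

Recovering the core and preserving downstream inference have different thresholds. Recovery requires every label to be determined. Seamless extraction requires only that the uncertain labels be drawn with the right probabilities. Under the configuration-type model, the sole obstacle to this is the unknown degree distribution. The resulting guarantees concern the population model and do not certify the membership of individual nodes.

The positive result is information-theoretic. The uniformly valid rule comes from a minimax argument, and we do not show that either it or Algorithm 1 runs in polynomial time. We have no closed form for $c^*(\tau)$ and do not treat $c=c^*(\tau)$. If an analyst sees only the extracted subnetwork, Theorem 2(a) still applies, but the threshold for that weaker requirement may be lower. The sharp constant for general graphon cores, including $\mathcal M_{\rm ER}$, remains open.

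## Appendix A Proofs

### A.1 Proofs under the ER-type model

**Lemma 1.** *Fix $M$, and let $\mu_1,\dots,\mu_M\in\mathcal M$ depend on $n$. Suppose their laws of $A$ are within $o(1)$ in total variation. If there are disjoint sets $E_j$ with $\mathbb P_{\mu_j}\{(A,\mathcal C)\in E_j\}\to1$, then $\liminf\Delta_n(\mathcal M)\ge1-1/M$.*

*Proof.* For any rule, the laws of $(A,\hat{\mathcal C})$ are also within $o(1)$. Hence $\sum_j\mathbb P_{\mu_j}\{(A,\hat{\mathcal C})\in E_j\}\le1+o(1)$, and some summand is at most $1/M+o(1)$. ∎

*Proof of Theorem 1.* Let $\phi_j$ be the orthonormal Legendre polynomials on $[1,2]$, and put $H(u)=\sum_{j\le L}\phi_j(0)\phi_j(u)$. Then $\int_1^2Hg=g(0)$ for every polynomial $g$ of degree at most $L$, and $|H|\le C^L$ on $[1,2]$. Take $L=\lceil a\log n\rceil$, with $a>0$ so small that $C^L=o(n^{\alpha/2})$.

For $t\in[0,1]$, let $\mu_t$ have $f=1/2+tn^{-\alpha/2}H$. For large $n$ these models belong to the class. Their latent distributions, including the atom at zero, share their first $L$ moments.

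Change the latent distribution from that of $\mu_0$ to that of $\mu_t$ one node at a time. Given the other latent variables, the law of row $i$ is a polynomial $\sum_ru_i^rR_r$ whose coefficients are signed measures. Each Bernoulli factor has a linear coefficient of total absolute mass at most $4d/n$. So $R_r$ has total absolute mass at most $(4d)^r/r!$. The $r$th moments differ by at most $2^r$. The distance between the two network laws is thus at most
$$n\sum_{r>L}\frac{(8d)^r}{r!}\le n\exp(-bL+8de^b)\qquad\text{for any }b>0.$$
With $b=3/a$ and $c_\alpha=e^{-b}/8$, this is at most $1/n$.

Under $\mu_t$,
$$\frac{|\mathcal C|}n=\frac12+tn^{-\alpha/2}+O_P(n^{-1/2}),\qquad\rho(\mu_t)=1+\Big(\frac{3/4}{1/2+tn^{-\alpha/2}}\Big)^2.$$
Apply Lemma 1 to $t=1/M,2/M,\dots,1$, and then let $M\to\infty$. The intervals $\rho(\mu_t)\pm n^{-\alpha}$ are eventually disjoint, so the same argument proves the second claim. ∎

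### A.2 Proofs about the threshold

Write $x=\operatorname{Re}\zeta$ and $a=(\tau-1)/4$. Fix $\bar D=C\log n$ so large that $\mathbb P(D_i>\bar D)\le n^{-3}$ and $\sum_{D>\bar D}q(D)\le n^{-3}$.

We use two standard results.

* **Envelopes** (Ransford, 1995, Section 3.4). Consider subharmonic functions that are locally uniformly bounded above. The upper semicontinuous regularization of their supremum, or of the limit superior of a sequence, is subharmonic or identically $-\infty$. If the limit superior is at most $b$ on a compact set, the functions are eventually at most $b+\epsilon$ there, for each $\epsilon>0$ (Hartogs' lemma).
* **Hörmander's estimate** (Hörmander, 1990, Theorem 4.4.2). If $\varphi$ is subharmonic on $\mathbb C$ and $\int|g|^2e^{-\varphi}<\infty$, then $\bar\partial u=g$ has a solution with $\int|u|^2e^{-\varphi}(1+|\zeta|^2)^{-2}\le\int|g|^2e^{-\varphi}$.

**Lemma 2.** *For each complex $v$ with $|v|\le1$, there is a subharmonic $U_v$ on $\mathbb C$ such that $U_v\ge\operatorname{Re}(\bar v\zeta)$ on the unit disc and, everywhere,*
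$$U_v\le\operatorname{Re}(\bar v\zeta)+|\zeta|^2/4,\qquad U_v\le\psi(x)-a|x|+C_\tau.$$
*Here $C_\tau=O(\log(1/a))$ as $\tau\downarrow1$.*

*Proof.* For large $M$, put $w=(a/M)(|x|+i\operatorname{Im}\zeta)$ and
$$U(\zeta)=\frac{1+\tau}2x+M\{\operatorname{Re}w-\log|1+w|\}+M\log\frac{|\zeta|}{M^{2/3}}.$$
The middle term is even in $x$ and harmonic for $x\ne0$. Its right derivative at $x=0$ is $a-a/(1+|w|^2)\ge0$. Hence $U$ is subharmonic.

Since $\operatorname{Re}w\ge0$, the middle term has absolute value at most $M|w|^2/2=a^2|\zeta|^2/(2M)$. Also, the supremum over $\zeta$ of $M\log(|\zeta|/M^{2/3})-|\zeta|^2/8$ tends to $-\infty$ as $M\to\infty$. We can therefore choose $M$, depending only on an upper bound for $\tau$, so that
$$U\le|\zeta|^2/4-|\zeta|\ \text{ everywhere},\qquad U>|\zeta|\ \text{ on }|\zeta|=M^{3/4}.$$
Finally, $|1+w|\ge|w|$ gives $U\le\psi(x)-a|x|+\tau+M\log(M^{1/3}/a)$. Define $U_v=\max\{U,\operatorname{Re}(\bar v\zeta)\}$ for $|\zeta|<M^{3/4}$, and $U_v=U$ elsewhere. ∎

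*Proof of Proposition 1.* The function $\psi$ is nondecreasing in $\tau$, which gives monotonicity. The function $U_0-1/2$ is admissible, so $\beta^*\le C_\tau$.

For lower bounds on $\beta^*$, let $W$ be admissible with $W\le\psi(x)+b$. Put $Y=W-x+1$. Then $Y(0)=1/2$ and
$$Y\le b+(\tau-1)(x-1)_+,\qquad Y\le\tfrac12|\zeta-1|^2+\tfrac{\tau-1}2(|\zeta|^2-1)_+.$$
Fix $s>1$ and substitute $\zeta=1-1/t$ on the strip $0<\operatorname{Re}t<s$. There $x<1$, so $Y\le b$. On $\operatorname{Re}t=s$ we have $|\zeta|<1$, so $Y\le1/(2|t|^2)$. The bounded harmonic function
$$b\Big(1-\frac{\operatorname{Re}t}s\Big)+\frac1{2s}\operatorname{Re}\Big(\frac1t-\frac\pi{2s}\cot\frac{\pi t}{2s}\Big)$$
has boundary values $b$ and $1/(2|t|^2)$. It dominates $Y$ by the Phragmén–Lindelöf principle. Evaluating at $t=1$ gives
$$b\ge\frac12+\frac{\pi\cot\{\pi/(2s)\}}{4s(s-1)}.$$
Letting $s\downarrow1$ yields $\beta^*\ge1/2+\pi^2/8$.

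Now let $\tau\le6/5$. The maximum of $Y$ on $|\zeta-1|=r$ is convex in $\log r$. It is at most $1/4$ at $r=1/2$, at least $1/2$ at $r=1$, and at most $b+1$ at $r=1/(\tau-1)$. Hence $b+1\ge\frac14\log_2\{1/(\tau-1)\}$, which matches the order of $C_\tau$. ∎

The next lemma says that low-degree counts can be extrapolated above the threshold.

**Lemma 3.** *If $c>c^*(\tau)$, there is $\gamma\in(0,1/4]$ such that, for large $n$ and all $\|\sigma\|_\infty\le1$,*
$$\sum_{D<\gamma d}I_\sigma(D)\le e^{-\gamma d}\Big(1+\sum_{D\ge0}I_\sigma(D)\Big).$$

*Proof.* By scaling $\sigma$ down, it suffices to bound the left side by $e^{-\gamma d}$ when $\sum_DI_\sigma(D)\le1$. Suppose this fails along sequences $\gamma_j\to0$, $n_j\to\infty$ and $\sigma_j$. Let $W_j$ be the left side of (3), and let $W$ be the regularized limit superior.

By (3), $W\le\Omega$ and $W\le\psi(x)+\beta$. Since $\beta<\beta^*$, the function $W$ is not admissible, so $W(0)<-1/2$. Upper semicontinuity and Hartogs' lemma give $r\in(0,1)$ and $\lambda>0$ such that eventually $W_j\le-1/2-\lambda$ on $|\zeta|\le r$.

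Cauchy's estimate now gives $np_{\sigma_j}(D)^2\le r^{-2D}e^{-d-2\lambda d}$. For $D\le d$, integration over $[1,1+1/d]$ gives $q(D)\ge e^{-d-1}/d$. The sum over $D<\gamma_jd$ is thus at most $ed^2r^{-2\gamma_jd}e^{-2\lambda d}$. This is eventually less than $e^{-\gamma_jd}$, a contradiction. ∎

Below the threshold, a perturbation can be made visible only among isolated nodes.

**Lemma 4.** *If $c<c^*(\tau)$, there is $\gamma>0$ such that, for large $n$, some real $\sigma$ on $[1,\tau]$ satisfies*
$$\|\sigma\|_\infty\le n^{-\gamma},\qquad\int\theta\sigma(\theta)\,\mathrm d\theta=0,\qquad I_\sigma(0)\ge n^\gamma,\qquad\sum_{1\le D\le\bar D}I_\sigma(D)\le n^{-\gamma}.$$

*Proof. Step 1: a subharmonic weight.* Since $\beta>\beta^*$, we can choose an admissible $W$ and $\beta_0<\beta_1<\beta$ with $W\le\psi(x)+\beta_0$. For complex $h$ with $|h|\le r\le t\le1/2$, define
$$W_h(\zeta)=(1-t)\{W(\zeta-h)-|h|^2/2\}+t\{U_v(\zeta)-1/2\},\qquad v=(1-t)h/t.$$
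Write $\Omega=\frac12(|\zeta|^2-1)+\frac{\tau-1}2(|\zeta|^2-1)_+$. The second term, evaluated at $\zeta-h$, vanishes unless $|\zeta|\ge1/2$. Therefore
$$\Omega(\zeta-h)-|h|^2/2+\operatorname{Re}(\bar h\zeta)\le\Omega(\zeta)+C|h||\zeta|^2.$$
Lemma 2 then gives $W_h\le\Omega+(Cr-t/4)|\zeta|^2$ and $W_h(h)\ge-1/2+|h|^2/4$. It also gives $W_h\le\psi(x)-ta|x|+\beta_0+\tau r+tC_\tau$.

Choose $t$ small and then $r$ small. The regularized supremum $V$ of the $W_h$ is subharmonic, and
$$V\le\Omega,\qquad V\le\psi(x)-ta|x|+\beta_1,\qquad V\ge-\tfrac12+\tfrac14|\zeta|^2\ \text{ on }|\zeta|\le r.\tag{4}$$

*Step 2: an entire function.* Let $0\le\chi\le1$ be smooth, supported in $|\zeta|<r$, and equal to one on $|\zeta|\le r/2$. Put $k(\zeta)=(\sinh\zeta/\zeta)^4$. This function has no zeros in the unit disc, and $|k|\le Ce^{4|x|}(1+|\zeta|)^{-4}$.

Solve $\bar\partial u=(\bar\partial\chi)/k$ with weight $\varphi=d(2V+1)$. By (4),
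$$\int|u|^2e^{-\varphi}(1+|\zeta|^2)^{-2}\le Ce^{-2\lambda d},\qquad\lambda=r^2/16.$$
The function $G=\chi-ku$ is entire. Note that $|\chi-1|\le e^{d(\Omega+1/2-\lambda)}$ and $\chi\le e^{d(V+1/2)}$. Apply the mean value inequality to $|G-1|^2$ and $|G|^2$ on discs of radius $1/d$. Once $tad\ge4$, we obtain
$$|G(\zeta)-1|\le Cd\,e^{d\{\Omega(\zeta)+1/2-\lambda\}}\quad\text{on each fixed bounded set},\tag{5}$$
$$|G(\zeta)|\le Cd\,e^{d\{\psi(x)+\beta_1+1/2\}}(1+|\zeta|)^{-2}\quad\text{on }\mathbb C.\tag{6}$$

Define
$$S(\theta)=\frac d{2\pi}\int_{\mathbb R}G(x+iy)e^{-d\theta(x+iy-1)}\,\mathrm dy.$$
By (6), the integral does not depend on $x$. Letting $x\to\pm\infty$ shows that $S$ vanishes outside $[1,\tau]$. Taking $x=1$ gives $\|S\|_\infty\le Cd^2e^{d(\beta_1+1/2)}$, and Fourier inversion gives $G_S=G$.

*Step 3: the coefficients.* By (5), $p_S(0)=1+o(1)$ and $|G'(1)|\le Cd^2e^{(1/2-\lambda)d}$. For $1\le D\le\bar D$, let $\theta_*$ be the point of $[1,\tau]$ nearest to $D/d$, and put $R^2=D/(d\theta_*)$. Then $\psi(R^2)=\theta_*(R^2-1)$, and Stirling's formula gives
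$$e^{d\psi(R^2)}R^{-2D}\le C\sqrt D\,\mathrm{Poi}(D;d\theta_*)\le\Lambda q(D).$$
The last step holds because the Poisson probability changes by a bounded factor when $\theta_*$ moves by at most $1/d$. Cauchy's estimate on $|\zeta|=R$ and (5) now yield
$$|p_S(D)|^2\le\Lambda e^{(1-2\lambda)d}q(D).$$

Put $b=\min\{\lambda,\beta-\beta_1\}/2$ and $\sigma_0=e^{(b-\beta-1/2)d}\operatorname{Re}S$. Using $q(0)\le Ce^{-d}$ and $\int\theta S=G'(1)/d$, we get
$$\|\sigma_0\|_\infty\le\Lambda e^{-bd},\qquad I_{\sigma_0}(0)\ge e^{2bd}/C,$$
$$\sum_{1\le D\le\bar D}I_{\sigma_0}(D)\le\Lambda e^{-2bd},\qquad\Big|\int\theta\sigma_0\Big|\le\Lambda n^{-1/2}e^{-bd}.$$
Subtract a constant from $\sigma_0$ to make the last integral zero. This changes each $I_{\sigma_0}(D)^{1/2}$ by at most $\Lambda e^{-bd}$. The lemma follows with $\gamma=cb/2$. ∎

### A.3 Proofs under the configuration-type model

Write $p_k=p_{f_k}$, so that $\eta q\le p_k\le q/\eta$. For a labeling $y$, let
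$$N_k(D;y)=\#\{i:y_i=k,\ D_i=D\},\qquad O_{kl}(y)=\sum_{i,j}A_{ij}\mathbf 1\{y_i=k,\ y_j=l\}.$$
The rows of $Q_{kl}=B_{kl}m_l$ are probability vectors. Any two differ in some entry by at least $4\kappa$, where $\kappa=\eta^2(\tau-1)/4$.

Fix $\gamma\in(0,1/4]$. Call node $i$ *regular* if $D_i\ge\gamma d$ and, for every $l$, the fraction of its neighbors with label $l$ is within $\kappa$ of $Q_{z_il}$. Fill in the diagonal of $P$ by the formula in Definition 2.

**Lemma 5.** *There are $\delta>0$ and an integer $s$ such that the following hold with probability $1-o(1)$, uniformly over the class.*

1. *We have $\max_iD_i\le\bar D$ and $\|A-P\|_2\le C\sqrt d$. For all $k$, $|n^{-1}\sum_{j:z_j=k}\theta_j-m_k|\le n^{-1/2}\log n$.*
2. *For all $k,l$ and $D\le\bar D$, we have $N_k(D;z)\le\Lambda nq(D)$ and*
$$|N_k(D;z)-np_k(D)|\le\Lambda\sqrt{nq(D)},\qquad|O_{kl}(z)-nd\,m_kB_{kl}m_l|\le\Lambda\sqrt n.$$
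3. *At most $n^{1-\delta}$ nodes are irregular. For $\gamma d\le D\le\bar D$, at most $n^{1-\delta}q(D)$ of them have degree $D$.*
4. *No connected set of at most $2s$ nodes contains $s$ irregular nodes.*

*Proof.* Theorem 5.2 of Lei and Rinaldo (2015) gives $\|A-P\|_2\le C\sqrt d$ with probability at least $1-1/n$ for independent edges when $n\max P_{ij}=O(d)$ and $d\ge c\log n$. The rest of item 1 follows from Hoeffding's inequality and the choice of $\bar D$.

Given $(z_i,\theta_i)$, the degree $D_i$ is $\mathrm{Binomial}(n-1,d\theta_i/n)$. Thus $\mathbb EN_k(D;z)=np_k(D)\{1+O(\Lambda/n)\}$ for $D\le\bar D$.

For the second moment, condition on the latent variables of nodes $1$ and $2$. Each other node is independently a common neighbor with probability $O(d^2/n^2)$. By the multinomial formula, the probability that $D_1=D_2=D$, with $A_{12}=e$ and $t$ common neighbors, is at most
$$(1+\Lambda/n)(\Lambda/n)^{e+t}\,\mathrm{Poi}(D;d\theta_1)\,\mathrm{Poi}(D;d\theta_2).$$
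Summing over $e$ and $t$ gives $\mathbb E\{N_k(D;z)-np_k(D)\}^2\le\Lambda nq(D)$. Terms of $O_{kl}$ on disjoint pairs are independent, so its variance is $O(nd^2)$. Markov's inequality and a union bound prove item 2.

Given $z_i$ and $D_i=D$, the neighbor labels are multinomial with probabilities $Q_{z_i\cdot}$. For $D\ge\gamma d$, the conditional probability of irregularity is therefore at most $Ce^{-2\kappa^2\gamma d}$. Also $\mathbb P(D_i<\gamma d)\le e^{-d/C}$. Markov's inequality proves item 3.

For item 4, condition on latent variables satisfying the last bound in item 1. Fix a set $S$ of $t\le2s$ nodes. It is connected with probability at most $C(d/n)^{t-1}$. If $i\in S$ is irregular, then for some label its number of neighbors outside $S$ deviates from its mean by at least $d/C$. By Chernoff's bound this has probability at most $n^{-\delta_0}$, where $\delta_0>0$ does not depend on $s$. These deviations are independent across $i\in S$ and independent of the edges inside $S$. The expected number of offending sets is thus at most $\Lambda n^{1-s\delta_0}$. Take $s>2/\delta_0$. ∎

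Call $(\mu,z,\theta)$ *typical for $A$* if items 1–4 hold.

**Lemma 6.** *Suppose $(\mu,z,\theta)$ and $(\mu',z',\theta')$ are typical for the same $A$, and $n$ is large. Then $K=K'$. After a permutation of the core labels, every node with $z_i\ne z_i'$ is irregular for at least one of the two triples, and the subgraph induced by these nodes has components of size less than $2s$.*

*Proof.* The matrix $P-P'$ has bounded rank, so item 1 gives $\|(n/d)(P-P')\|_F^2\le Cn^2/d$. The average of row $i$ of $(n/d)P$ is $\theta_i+O(n^{-1/2}\log n)$. Consequently,
$$\sum_i(\theta_i-\theta_i')^2\le\frac{Cn}d,\qquad\sum_{i,j}(B_{z_iz_j}-B'_{z_i'z_j'})^2\le\frac{Cn^2}d.$$

Call $(k,k')$ heavy if at least $nd^{-1/4}$ nodes have $(z_i,z_i')=(k,k')$. All blocks have at least $n/C$ nodes, so every label occurs in a heavy pair. For heavy pairs $(k,k')$ and $(l,l')$, we have $B_{kl}-B'_{k'l'}=o(1)$. Row separation then forces the heavy pairs to form a bijection. This bijection fixes $0$, since the normalization implies that a nearly constant row is close to row $0$. After relabeling, $z$ and $z'$ differ at $o(n)$ nodes, and $B-B'$, $m-m'$ and $Q-Q'$ are all $o(1)$.

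Let $U$ be the set of disagreeing nodes that are regular for both triples. For $i\in U$, some neighbor fraction differs between the labelings by at least $4\kappa-2\kappa-o(1)$. So $i$ has at least $\kappa\gamma d$ disagreeing neighbors. By item 4 applied to stars, fewer than $2s$ of these lie outside $U$. Hence
$$(\kappa\gamma d-2s)|U|\le\mathbf 1_U^{t}A\mathbf 1_U\le C\sqrt d\,|U|+Cd|U|^2/n=o(d)|U|.$$
Thus $U$ is empty. A connected set of $2s$ disagreeing nodes would now violate item 4 for one of the triples. ∎

The next proof uses conditional centering, as in Chatterjee (2007).

**Lemma 7.** *Let $\varepsilon\in\{\pm1\}^\ell$ have probability proportional to $\exp(\langle h,\varepsilon\rangle+\varepsilon^tJ\varepsilon/2)$, where $J$ is symmetric with zero diagonal and $\|J\|_F\le1/2$. Then, for every $b$,*
$$\mathbb E\langle b,\varepsilon\rangle^2\le4(1+\|h\|)^2\|b\|^2.$$

*Proof.* Choose a unit vector $b$ maximizing $V^2=\mathbb EX^2$, where $X=\langle b,\varepsilon\rangle$. The mean of $\varepsilon_j$ given the other signs is $T_j=\tanh(h_j+(J\varepsilon)_j)$. Therefore $\mathbb EX\varepsilon_j=\mathbb EXT_j+b_j(1-\mathbb ET_j^2)$. Multiplying by $b_j$ and summing gives
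$$V^2\le1+V(\mathbb E\|T\|^2)^{1/2}\le1+V(\|h\|+V\|J\|_F).$$
Hence $V\le2(1+\|h\|)$. ∎

*Proof of Theorem 2(a).* Take $\gamma$ from Lemma 3 and let $\mu\sim\Pi$. All estimates below are uniform in $\Pi$.

*Step 1: the conditional law of the labels.* Give each node a weight $\theta_i^k$ for every possible label $k$. Set $\theta_i^{z_i}=\theta_i$, and draw the other weights independently with densities $f_k(\theta)\mathrm{Poi}(D_i;d\theta)/p_k(D_i)$. Denote the array by $\Theta$.

In the joint density of $(z,\Theta,A)$, factor out the product of these densities over all $i$ and $k$. The remaining factor shows that the law of $z$ given $(A,\mu,\Theta)$ is proportional to $e^{F(y)+R(y)}$, where
$$F(y)=\sum_i\log p_{y_i}(D_i)+\sum_{i<j}A_{ij}\log B_{y_iy_j},$$
$$R(y)=d\sum_i\theta_i^{y_i}+\sum_{i<j}(1-A_{ij})\log\Big(1-\frac dn\theta_i^{y_i}\theta_j^{y_j}B_{y_iy_j}\Big).$$
For a typical triple, the terms of $R$ involving node $i$, when its label is set to $k$, sum to
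$$d\,\theta_i^k\Big(1-\frac1n\sum_j\theta_jB_{kz_j}\Big)+O(\Lambda/n)=O(\Lambda n^{-1/2}).\tag{7}$$
So changing a bounded number of labels of $z$ changes $R$ by at most $\Lambda n^{-1/2}$.

*Step 2: comparing two posterior draws.* Given $A$, draw two further independent copies of $(\mu,z,\Theta)$, marked by $'$ and $\circ$. Each copy has the same joint law with $A$, so all three are typical with probability $1-o(1)$.

In each of the first two copies, permute the core labels to minimize Hamming distance to $z^\circ$, breaking ties in a fixed way. Relabel its model and weights accordingly. Let $\mathcal H$ record $A$, the third copy, and the models, weight arrays and permutations of the first two.

Given $\mathcal H$, the labelings $z$ and $z'$ are independent, with laws
$$\nu(y)\propto e^{F(y)+R(y)}\mathbf 1_{\mathcal Y}(y),\qquad\nu'(y)\propto e^{F'(y)+R'(y)}\mathbf 1_{\mathcal Y'}(y).$$
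The sets $\mathcal Y$ and $\mathcal Y'$ express the alignment constraint. When the copies are typical, both contain every labeling within distance $n/C$ of $z^\circ$.

Relabeling does not change the core. Given $(A,\mu)$, averaging $\nu$ therefore gives the conditional law of the true core, and averaging $\nu'$ gives the output law of Algorithm 1. By convexity, the average distortion is at most
$$\mathbb E\,\mathrm{TV}(\nu,\nu')\le\mathbb E\,\mathrm{TV}(\nu\otimes\nu',\nu'\otimes\nu)=\mathbb E\Big(1-\frac{\nu(z')\nu'(z)}{\nu(z)\nu'(z')}\Big)_+.\tag{8}$$
We show that the ratio tends to one in probability.

*Step 3: exchanging components.* Let $S_1,\dots,S_\ell$ be the components of the subgraph induced by $\{i:z_i\ne z_i'\}$. Condition further on these components, on the common labels outside them, and on each unordered pair $\{z_{S_j},z'_{S_j}\}$. Only one sign per component remains random, so we may write $(z,z')=(y^\varepsilon,y^{-\varepsilon})$ with $\varepsilon\in\{\pm1\}^\ell$.

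By Lemmas 5 and 6, the following conditions hold with probability $1-o(1)$. All are determined by the conditioning variables.

* We have $K=K'$ and $\max_iD_i\le\bar D$, and every $y^\varepsilon$ lies in $\mathcal Y\cap\mathcal Y'$.
* Each $|S_j|$ is less than $2s$, and $\ell\le2n^{1-\delta}$.
* The number of disagreeing nodes of degree $D$ is at most $\Lambda nq(D)$ for $D<\gamma d$, and at most $2n^{1-\delta}q(D)$ otherwise.

Work under these conditions. No edge joins distinct components, so $F(y^\varepsilon)$ and $F'(y^\varepsilon)$ are affine in $\varepsilon$. Let $h_0$ be the difference of their linear coefficients. Each term of $R$ involves at most two nodes, so
$$R(y^\varepsilon)=\text{const}+\langle v,\varepsilon\rangle+\varepsilon^tJ\varepsilon/2.$$
Here $J$ is symmetric with zero diagonal and entries $O(d/n)$, so $\|J\|_F\le\Lambda n^{-\delta}$. Define $v'$ and $J'$ from $R'$ in the same way.

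The conditional probability of $\varepsilon$ is proportional to $\nu(y^\varepsilon)\nu'(y^{-\varepsilon})$. This is the law in Lemma 7, with interaction $J+J'$ and field $h=h_0+v-v'$. The ratio in (8) equals $e^{-2\langle h,\varepsilon\rangle}$.

Lemma 7 and Markov's inequality show that, with probability $1-o(1)$,
$$|\langle b,\varepsilon\rangle|\le\Lambda(1+\|h\|)\|b\|,\qquad\|J\varepsilon\|+\|J'\varepsilon\|\le\Lambda n^{-\delta}(1+\|h\|).\tag{9}$$
The first bound holds simultaneously for any $O(\log n)$ vectors $b$ determined by the conditioning variables. We use it for $b=h$ and for the vectors in Step 4. The rest of the argument is deterministic on the intersection of (9) with typicality.

*Step 4: the field is small.* Measure the difference between the two models by
$$X_{\rm lo}=\sum_k\sum_{D<\gamma d}I_{f_k-f_k'}(D),\qquad X_{\rm hi}=\sum_k\sum_{D\ge\gamma d}I_{f_k-f_k'}(D)+n\|B-B'\|_F^2.$$
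We bound $\|h\|$ in terms of $X_{\rm hi}$, and then $X_{\rm hi}$ in terms of $\|h\|$.

The $j$th coordinate of $h_0$ has absolute value at most
$$C\sum_{i\in S_j}\max_k\frac{|p_k(D_i)-p_k'(D_i)|}{q(D_i)}+C\bar D\|B-B'\|_F.$$
The counts in Step 3 therefore give $\|h_0\|^2\le\Lambda(X_{\rm lo}+n^{-\delta}X_{\rm hi})$. Lemma 3, applied to $\eta(f_k-f_k')$, gives $X_{\rm lo}\le Ce^{-\gamma d}(1+X_{\rm hi})$.

Flipping the $j$th sign changes $R(y^\varepsilon)$ by $\pm2(v+J\varepsilon)_j$. By (7), $\|v+J\varepsilon\|\le\Lambda\sqrt{\ell/n}$. The same bound holds for $\|v'-J'\varepsilon\|$. Combining these facts with (9), and putting $\delta_1=\min\{\delta,c\gamma\}/2$, yields
$$\|h\|\le\Lambda n^{-\delta_1}\big(1+X_{\rm hi}^{1/2}+\|h\|\big).\tag{10}$$

For the reverse bound, let $\gamma d\le D\le\bar D$. The difference $N_k(D;z)-N_k(D;z')$ has the form $\langle b,\varepsilon\rangle$ with $\|b\|^2\le Cnq(D)$. Item 2 of Lemma 5 and (9) give
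$$I_{f_k-f_k'}(D)\le\Lambda(1+\|h\|)^2.$$
Degrees above $\bar D$ contribute $o(1)$ to $X_{\rm hi}$.

Similarly, $O_{kl}(z)-O_{kl}(z')=\langle b,\varepsilon\rangle$ with $\|b\|^2\le\Lambda n$. The matrices $(m_kB_{kl}m_l)$ of the two models therefore differ by at most $\Lambda n^{-1/2}(1+\|h\|)$. Their row sums are $m_k$ and $m_k'$, which are bounded below, so $B-B'$ satisfies the same bound. Hence
$$X_{\rm hi}^{1/2}\le\Lambda(1+\|h\|).\tag{11}$$

Inequalities (10) and (11) imply $\|h\|\le\Lambda n^{-\delta_1}$. By (9), $\langle h,\varepsilon\rangle\to0$ in probability, and so (8) tends to zero.

*Step 5: a uniformly valid rule.* For each $n$, the rules form a compact convex set of stochastic matrices, and distortion is continuous and convex in the rule. By the minimax theorem (Sion, 1958),
$$\Delta_n(\mathcal M_{\tau,\eta})=\sup_\Pi\inf_{\hat{\mathcal C}}\int\Delta(\hat{\mathcal C},\mu)\,\Pi(\mathrm d\mu),$$
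where $\Pi$ ranges over finitely supported priors. Our bound was uniform in $\Pi$, so the right side tends to zero. ∎

*Proof of Theorem 2(b).* Start from a model with $2\eta\le f_k\le1/(2\eta)$, and take $\sigma$ and $\gamma$ from Lemma 4. For $t\in[0,1]$, let $\mu_t$ replace $(f_0,f_1)$ by $(f_0-t\sigma,f_1+t\sigma)$. Total mass and all $m_k$ are unchanged, so $\mu_t$ is in the class for large $n$.

By Lemma 5, the number of isolated periphery nodes under $\mu_t$ is, with high probability,
$$np_0(0)-tnp_\sigma(0)+O\big(\Lambda\sqrt{nq(0)}\big).$$
Since $I_\sigma(0)\ge n^\gamma$, distinct fixed values of $t$ give disjoint ranges. By Lemma 1, it remains to show that the laws of $A$ are within $o(1)$.

Fix $t$ and write $\xi_i=(z_i,\theta_i)$. Let $g(\xi_i)$ be the derivative in $t$ of the log density of $\xi_i$. Then $\mathbb Eg=0$ and $|g|\le Cn^{-\gamma}$. Put $Y_i=\mathbb E\{g(\xi_i)\mid A,\xi_{-i}\}$. The score of $A$ is $\mathbb E(\sum_iY_i\mid A)$, so
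$$\sum_A|\partial_t\mathbb P_{\mu_t}(A)|\le\Big\{\mathbb E\Big(\sum_iY_i\Big)^2\Big\}^{1/2}.\tag{12}$$

Let $Y_i^{(j)}$ be the version of $Y_i$ computed after deleting node $j$ and its latent variable. Both $Y_i$ and $Y_i^{(j)}$ have mean zero given all variables not involving $i$, and $Y_j^{(i)}$ is a function of those variables. By symmetry and Cauchy–Schwarz,
$$\mathbb EY_1Y_2=\mathbb E(Y_1-Y_1^{(2)})(Y_2-Y_2^{(1)})\le\mathbb E(Y_1-Y_1^{(2)})^2.$$
If $A_{12}=0$, adding node $2$ reweights the conditional law of $\xi_1$ by $1+O(d/n)$. In that case $|Y_1-Y_1^{(2)}|\le Cdn^{-1-\gamma}$. For $A_{12}=1$, we use
$$\mathbb EY_1^2A_{12}=\frac{\mathbb EY_1^2D_1}{n-1},\qquad\mathbb E(Y_1^{(2)})^2A_{12}\le\frac{Cd}n\mathbb E(Y_1^{(2)})^2\le\frac{Cd}n\mathbb EY_1^2.$$
Together these give
$$\mathbb E\Big(\sum_iY_i\Big)^2\le Cn\,\mathbb E\{Y_1^2(D_1+d)\}+Cd^2n^{-2\gamma}.\tag{13}$$

Outside an event of probability $O(n^{-3})$, we have $D_1\le\bar D$ and $n^{-1}\sum_{j\ne1}\theta_jB_{kz_j}=1+O(\Lambda n^{-1/2})$ for all $k$. The exceptional event contributes $o(1)$ to (13). Off it, the likelihood of $\xi_1=(k,\theta)$ is proportional to
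$$b_k\,\mathrm{Poi}(D_1;d\theta)\{1+O(\Lambda n^{-1/2})\},\qquad b_k=\prod_{j:A_{1j}=1}B_{kz_j}.$$
Consequently,
$$|Y_1|\le\frac{C|b_1-b_0|\,|p_\sigma(D_1)|}{q(D_1)\sum_kb_k}+\Lambda n^{-1/2-\gamma}.$$
If $D_1=0$, then $b_0=b_1=1$ and the first term vanishes. Since $\mathbb P(D_1=D)\le Cq(D)$ for $D\le\bar D$, the right side of (13) is at most
$$\Lambda\sum_{1\le D\le\bar D}I_\sigma(D)+o(1)=o(1),$$
uniformly in $t$. Integrating (12) over $t$ completes the proof. ∎

*Proof of Corollary 1.* Existence follows from Theorem 2(a) and Proposition 1. Since $q(0)$ is of order $n^{-c}/d$, Lemma 5 shows that the core and the periphery each have order $n^{1-c}/d$ isolated nodes with high probability. Given $A$ and these two counts, the isolated core nodes form a uniformly random subset of the isolated nodes, independent of $\hat{\mathcal C}$. Hypergeometric concentration shows that any rule misclassifies a fixed fraction of the isolated nodes with high probability. The statement about deterministic rules follows from (1). ∎
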